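# Away from the generating set, the convex hull in a three-manifold is $C^{1,1}$ at extreme points and generically smooth almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the closed convex hull of a closed set $S$ in a complete Riemannian three-manifold, and suppose $K$ has interior points. We show that $\partial K$ is $C^{1,1}$ near every extreme point outside $S$, and that it need not be $C^2$. For a generic metric, $\partial K\setminus S$ consists of geodesic edges and a $C^{1,1}$ surface, which is $C^\infty$ outside a closed set of zero area. On a surface, the convex envelope of a function is $C^\infty$ near every interior noncontact point which has nonzero Gauss curvature and lies on no segment where the envelope is affine.

## 1. Introduction

We prove that curvature forces convex hulls and convex envelopes to be regular, however rough the data are. Oberman [17] showed that the convex envelope $u$ of a function $g$ on $\mathbb R^n$ solves

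$$\max\{u-g,\,-\lambda_1[u]\}=0,\tag{Ob}$$

where $\lambda_1[u]$ is the least eigenvalue of the Hessian. He also interpreted $u$ as the value of a control problem for a diffusion along lines. On a manifold, Carathéodory's theorem fails, but both of these descriptions survive, and we use both.

Throughout, $M$ is a complete smooth Riemannian three-manifold. A set is *convex* if it contains all minimizing geodesics between its points. The set $S\subset M$ is closed, and $K$ is the smallest closed convex set containing it. We assume that $K$ has interior points. A point of $K$ is *extreme* if it is not interior to a geodesic segment in $K$. For a unit vector $\nu$, let

$$\xi=\operatorname{Ric}(\nu)-\operatorname{Ric}(\nu,\nu)\,\nu .$$

On $\partial K$ we take $\nu$ to be the inner normal, and write $\mathrm{II}\ge0$ for the second fundamental form.

**Theorem 1.** *Let $x\in\partial K\setminus S$.*

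(a) *If $x$ is extreme, then $\partial K$ is $C^{1,1}$ near $x$.*

(b) *If $\partial K$ is twice differentiable at $x$ and $\mathrm{II}(\xi,\xi)>0$ there, then $\partial K$ is $C^\infty$ near $x$.*

An *edge* is a geodesic in $\partial K$ along which $K$ has more than one supporting plane.

**Theorem 2.** *For a residual set of complete metrics in the Whitney $C^\infty$ topology, the following holds for all $S$ and $K$ as above.*

(a) *Off the edges, $\partial K\setminus S$ is locally $C^{1,1}$. Each edge continues in both directions for as long as it does not meet $S$.*

(b) *$\partial K\setminus S$ is $C^\infty$ outside a relatively closed set of zero area.*

If $S$ is a finite subset of a small convex ball, the edges are therefore among the segments joining its points.

Now let $\Sigma$ be a complete surface, and let $g:\Sigma\to(-\infty,\infty]$ be lower semicontinuous and bounded below. Its convex envelope $u$ is the function whose epigraph is the closed convex hull of the epigraph of $g$ in $\Sigma\times\mathbb R$. A *ruling* is a nontrivial geodesic segment on which $u$ is affine.

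**Theorem 3.** *Suppose $u$ is finite near $x$ and $u(x)<g(x)$.*

(a) *If $x$ is not interior to a ruling, then $u$ is $C^{1,1}$ near $x$.*

(b) *If $x$ lies on no ruling and the Gauss curvature at $x$ is nonzero, then $u$ is $C^\infty$ near $x$.*

In Theorems 1(a) and 3(a), $C^{1,1}$ cannot be replaced by $C^2$ (see §3.2).

In flat space the hypotheses of Theorems 1 and 3 are never met. There the envelope inherits its regularity from the data, and $C^{1,1}$ is the best one can expect [9, 13, 18]. Results on manifolds have been of the same kind. Borbély [4] and Ghomi, Hoisington, Raffaelli and Stavroulakis [11] obtain first order regularity of hulls under assumptions on $S$ and on the sign of the curvature. The relation $\det\mathrm{II}=0$ at twice differentiable points of $\partial K\setminus S$ is used in [12].

Berger [3, Note 6.1.3.1] asked what the convex hull of three points is in dimension at least three. The closest work is that of Lytchak and Petrunin [16]. For generic metrics they show that a connected convex set has interior unless it lies in a geodesic, and that its boundary points are extreme except on countably many geodesics. Theorem 2 gives the regularity of these boundaries in dimension three. We do not treat higher dimensions.

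Theorem 1(a) comes from the control problem (§3). For smoothness, we show that the curvature term turns $\det\mathrm{II}=0$ into a perturbation of the heat equation (§4). Such equations are parabolic Monge–Ampère equations in the sense of Bryant and Griffiths [5]. A comparable gain of smoothness from a nonzero commutator was found for the Levi equation by Citti, Lanconelli and Montanari [8]. The singular set is treated in §5.

## 2. The equation for the convex hull

Begin by recalling some standard facts [2, 7]. Near a boundary point, $K$ is the epigraph of a Lipschitz semiconvex function, so $\partial K$ is twice differentiable almost everywhere. For $x\in\partial K$, the set $\exp_x^{-1}K$ is star-shaped near $0$ and lies there in a *supporting half-space*. These half-spaces correspond to subgradients. Hence the set $N$ of pairs (boundary point, supporting half-space) is a topological surface in the five-dimensional bundle of half-spaces.

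Suppose $N$ is smooth near a point over $x$, and $\partial K$ is either twice differentiable at $x$ or $C^{1,1}$ near $x$. Then the projection $N\to M$ is an immersion at that point, so $\partial K$ is smooth near $x$.

**Lemma 1.** *If $B$ is a small closed ball disjoint from $S$, then $K\cap B$ is the closed convex hull of $K\cap\partial B$. Moreover, for $x\in K\setminus S$,*

$$\text{no smooth $\psi$ with $\nabla^2\psi(x)>0$ has a local maximum on $K$ at $x$.}\tag{F}$$

*Proof.* Let $K'$ be the hull of $K\cap\partial B$. The set $(K\setminus\operatorname{int}B)\cup K'$ is closed and contains $S$. It is convex, because a minimizing geodesic between two of its points lies in $K$ and meets $B$ in a segment with ends in $K'$. So it equals $K$.

If $\psi$ violated (F), then for small $\eta>0$ the function $\psi-\eta\operatorname{dist}(\cdot,x)^2$ would be convex on a small ball $B$ about $x$, and less than $\psi(x)$ on $K\cap\partial B$. This contradicts $x\in K'$. $\square$

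Property (F) is the form that the viscosity inequality $\lambda_1\le0$ takes for sets.

## 3. Stochastic control and the $C^{1,1}$ estimate

### 3.1. Tilting a controlled random walk

We use the discrete version of the diffusion in [17],

$$X_{k+1}=\exp_{X_k}(\pm v_k),\qquad 0\le k<n.\tag{1}$$

The signs are fair and independent, and the control $v_k$ depends on the earlier signs. We will keep the endpoints of the walk and change their probabilities. Changes of measure of this kind go back to Krylov [14]. Smooth families of martingales on manifolds were studied by Arnaudon [1], and the norm in Step 3 is the one used for quadratic backward equations in [19].

**Proposition 1.** *Let $x\notin S$ be an extreme point of $K$. There are $\eta,C>0$ such that every $x'\in K$ near $x$ admits a $C^{1,1}$ map $\Phi:\{p\in\mathbb R^2:|p|\le\frac12\}\to K$ with*

$$\Phi(0)=x',\qquad |D\Phi(0)p|\ge\eta|p|,\qquad |D^2\Phi|\le C.$$

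*Proof.* Use normal coordinates at $x$. Let $B$ be a ball about $x$ of small radius $r$, inside a fixed convex ball $B'$. Constants $C$ do not depend on $r$ or on the walk. The geodesic from $a$ to $b$ has the form

$$\gamma(a,b;t)=(1-t)a+tb+Q(a,b,t)\big(\tfrac{b-a}2,\tfrac{b-a}2\big),$$

with $Q$ a smooth family of quadratic maps.

By Lemma 1, iterated midpoints of points of $K\cap\partial B$ are dense in $K\cap B$. By the Arzelà–Ascoli theorem, it suffices to treat $x'=X_0$, where (1) is a walk in $K\cap B$ ending on $\partial B$. Since $|\cdot|^2$ is uniformly convex along geodesics, $E\sum|v_k|^2\le Cr^2$.

1. Let $A(x,v)=2\partial_b\gamma(\exp_x(-v),\exp_xv;\frac12)$, so that $A(x,0)=I$. With the same signs as in (1), define

$$\Theta_{k+1}=\Theta_kA(X_k,\pm v_k),\qquad W_{k+1}=W_k\pm\Theta_kv_k,\qquad \Theta_0=I,\quad W_0=0.$$

Freeze the walk, by setting all later controls to zero, as soon as $|\Theta_k-I|$ or $|W_k|$ exceeds $\frac14$. Until then their increments are $O(|v_k|)$, with conditional mean $O(|v_k|^2)$. So freezing has probability $O(r)$. For small $r$ the frozen walk satisfies

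$$|\Theta_k-I|\le\tfrac12,\qquad |W_k|\le\tfrac12,\qquad X_n\in K,\qquad P(X_n\in\partial B)\ge\tfrac12 .$$

2. We claim that the second largest eigenvalue of $E[W_n\otimes W_n]$ is at least some $\eta>0$, for all such walks with $X_0$ near $x$.

Fix a unit vector $e$, let $\pi$ be the projection onto $e^\perp$, and put $u_k=\Theta_k^{-1}e$. Let $G(x,u)$ be the pair of points where the geodesic through $x$ in direction $u$ meets $\partial B'$. The smooth function

$$G(\exp_xv,A(x,v)^{-1}u)-G(x,u)$$

vanishes when $v$ is parallel to $u$. It is therefore a smooth matrix times $v^\perp$, the component of $v$ orthogonal to $u$. So $G_k=G(X_k,u_k)$ has increments $O(|v_k^\perp|)$, with conditional mean $O(|v_k||v_k^\perp|)$. Since $|v_k^\perp|\le2|\pi\Theta_kv_k|$, the Cauchy–Schwarz inequality gives

$$E|G_n-G_0|\le C\Big(E\sum|v_k^\perp|^2\Big)^{1/2}\le C\big(E|\pi W_n|^2\big)^{1/2}.$$

If the claim fails, there are walks and vectors $e$ with $X_0\to x$ and $E|\pi W_n|^2\to0$. A limit of the laws of $X_n$ is then carried by the intersection of $K$ with one geodesic through $x$. As $x$ is extreme, it is carried by one ray. It gives mass at least $\frac12$ to $\partial B$, so its mean has length at least $r/2$. But $|EX_n-X_0|\le Cr^2$. For small $r$ this is a contradiction.

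3. Let $\phi\in\mathbb R^2$ be the components of $W_n$ along the two leading eigenvectors. Write $E_k$ for conditional expectation. For a process $Y$, write $Y^\pm_{k+1}$ for the two successors of $Y_k$, and $\Delta Y_k=\frac12(Y_{k+1}^+-Y_{k+1}^-)$. Put $\rho_k=1+p\cdot E_k\phi$ and $t_k=\rho^+_{k+1}/(2\rho_k)\in[\frac14,\frac34]$. Define backwards in time

$$X^p_n=X_n,\qquad X^p_k=\gamma(X_{k+1}^{p,-},X_{k+1}^{p,+};t_k).$$

These points lie in $K\cap B$. Set $\Phi(p)=X_0^p$. By the chain rule,

$$D\Phi(0)p=E\sum_k\Theta_kv_k\,\Delta\rho_k=E[(p\cdot\phi)W_n],$$

so $|D\Phi(0)p|\ge\eta|p|$.

To bound $D^2\Phi$, use the submultiplicative norm

$$\|Y\|=\sup|Y_k|+\sup\Big(E_k\sum_{j\ge k}|\Delta Y_j|^2\Big)^{1/2}.$$

Suppose $Y_k=E_k[Y_n+\sum_{j\ge k}a_j]$, with $a$ adapted, $|Y_n|\le1$, and $E_k\sum_{j\ge k}|a_j|\le1$ for all $k$. Then $|Y_k|\le2$. Summing

$$E_k|Y_{k+1}|^2-|Y_k|^2\ge|\Delta Y_k|^2-4|a_k|$$

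gives the linear estimate $\|Y\|\le C$.

Convexity of $|\cdot|^2$, applied under the probability with density $\rho_n/\rho_0$, gives $\|X^p\|\le Cr$. Moreover $X^p=\mathcal F(p,X^p)$, where

$$\mathcal F(p,Y)_k=\rho_k^{-1}E_k\Big[\rho_nX_n+\sum_{j\ge k}\rho_j\,Q(Y^-_{j+1},Y^+_{j+1},t_j)(\Delta Y_j,\Delta Y_j)\Big].$$

By the linear estimate, the first and second derivatives of $\mathcal F$ at $(p,X^p)$ are bounded by $C$, and $\|D_Y\mathcal F\|\le Cr\le\frac12$. Differentiating the fixed point equation twice gives $\|D_p^2X^p\|\le C$. $\square$

*Proof of Theorems 1(a) and 3(a).* Write $\partial K$ as the graph of a Lipschitz semiconvex function $w$. For $x'\in\partial K$, the image of $D\Phi(0)$ is contained in each supporting plane, so it equals that plane. The image of $\Phi$ therefore contains a $C^{1,1}$ graph of uniform size and norm which touches $w$ from above at $x'$. So $w$ is also semiconcave, hence $C^{1,1}$. Theorem 3(a) is the case $M=\Sigma\times\mathbb R$. $\square$

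### 3.2. The estimate is optimal

On the hyperbolic plane $dt^2+e^{2t}d\theta^2$, let $u_1=e^\theta\varphi(t)$, where

$$\varphi''(\varphi+e^{2t}\varphi')=(\varphi'-\varphi)^2,\qquad\varphi(0)=1,\quad\varphi'(0)=0 .$$

Near the origin $o$, the Hessian $\nabla^2u_1$ is nonnegative, has rank one, and is positive on $\nabla u_1$. So $\Gamma=\{|\nabla u_1|=1\}$ is a curve through $o$, transversal to $\nabla u_1$ and tangent to $\ker\nabla^2u_1$.

Let $u_2$ solve $|\nabla u_2|=1$ with the same 1-jet as $u_1$ along $\Gamma$. Its Hessian annihilates $\nabla u_2$ and $T\Gamma$, so it vanishes on $\Gamma$. Its eigenvalue orthogonal to $\nabla u_2$ satisfies $k'=1-k^2$ along gradient lines. Put $u=u_2$ on the side to which the gradient points, and $u=u_1$ on the other side. Then $u$ is convex and $C^{1,1}$, and its Hessian jumps across $\Gamma$.

Through every point there is a geodesic along which the second derivative of $u$ vanishes at that point. Hence $v+\eta\operatorname{dist}(\cdot,o)^2-u$ has no interior maximum when $v$ is convex and $\eta>0$. So on a small disc, $u$ is the envelope of the function equal to $u$ on the boundary circle and $+\infty$ elsewhere.

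Finally, suppose $o$ is interior to a ruling, with direction $e$. The ruling must be tangent to $\Gamma$, so near $o$ it cannot enter the open side where $u=u_2$. Thus $\nabla^2u_1(e,\cdot)=0$ along it, and $(\nabla_e\nabla^2u_1)(e^\perp,e)=0$. Also $(\nabla_{e^\perp}\nabla^2u_1)(e,e)=0$, since $\nabla^2u_1\ge0$. By the Ricci identity, these two quantities differ by $\pm du_1(e^\perp)\neq0$, a contradiction.

## 4. Reduction to the heat equation

For use in §5, we allow any smooth torsion-free connection in this section. Near the point considered, $K$ is closed, has interior, contains short geodesics between its points, and satisfies (F). Constants are uniform for $C^\infty$-compact families of connections and frames, on neighborhoods of uniform size.

### 4.1. Rescaling

Let $\zeta\in N$ have supporting plane $\Pi$, with basis $e_1,e_2$. For $v\in\Pi$ put

$$\ell(v)=R(e_1,e_2)v\mod\Pi,$$

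where $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. In the Riemannian case, for orthonormal $e_1,e_2$, we have $\ell(e_2)=\operatorname{Ric}(e_1,\nu)$ and $\ell(e_1)=-\operatorname{Ric}(e_2,\nu)$. So $\ell\ne0$ exactly when $\xi\ne0$, and then $\ker\ell=\mathbb R\xi$.

Assume $\ell\ne0$. Choose an *adapted frame*: $e_3$ points into the half-space, $\ell(e_1)=e_3$, and $\ell(e_2)=0$. Let $x=(s,y,z)$ be the corresponding normal coordinates, and restrict $K$ to a fixed small closed ball. Then $K\subset\{z\ge0\}$.

Adapting a term from [16], call $\zeta$ *exceptional* if, along the $y$-axis $\gamma$, the parallel transport of $\Pi$ is invariant under $R(\cdot,\gamma')\gamma'$.

For $a,b>0$ and $c\in\mathbb R$, the frame $a(e_1+ce_2),\ be_2,\ a^2be_3$ is again adapted. We call its coordinates *rescaled*, and put $L=a+b+|c|a$.

**Lemma 2.** *On any fixed ball of the rescaled coordinates, for small $L$, geodesics satisfy*

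$$|s''|+|y''|\le CL^2|x'|^2,\qquad\big|z''-\tfrac23(ys'-sy')s'\big|\le C\frac{L^2}a|x'|^2.\tag{2}$$

*If $\zeta$ is exceptional, $L^2/a$ can be replaced by $L$.*

*Proof.* In the original coordinates the Christoffel form satisfies $\Gamma(x)(x,x)=0$. On the plane $z=0$, this shows that $\Gamma_{ss}$ is divisible by $y$ and $\Gamma_{yy}$ by $s$, and it then determines $\Gamma_{sy}$. Thus, for $x,v$ in this plane,

$$\Gamma(x)(v,v)=(sv_y-yv_s)\,\beta_x(v),$$

with $\beta_x$ linear and smooth in $x$. The expansion $\Gamma(x)(v,v)=\frac23R(x,v)v+O(|x|^2|v|^2)$ gives $\beta^z_0(v)=\frac23v_s$.

Let $x,v$ be bounded in the rescaled coordinates. In the original ones,

$$s,v_s=O(a),\quad y,v_y=O(L),\quad sv_y-yv_s=O(ab),\quad z,v_z=O(a^2b).$$

Dropping $z$ and $v_z$ changes $\Gamma(x)(v,v)$ by $O(a^2bL^2)$. The first two components are $O(abL)$, and rescaling multiplies them by $O(L/ab)$. The third is divided by $a^2b$, and $\beta_x^z(v)=\frac23v_s+O(L^2)$. This gives (2).

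If $\zeta$ is exceptional, the Jacobi field $y\partial_s$ along the $y$-axis stays in the parallel transport of $\Pi$. So $\Gamma^z_{sy}=0$ on the axis, and $\beta^z(\partial_y)=0$ there. Hence $\beta^z_x(v)=\frac23v_s+O(La)$. $\square$

**Definition 1.** Condition $H(a,b,c)$ holds at $\zeta$ if, in the rescaled coordinates, $K$ has no point with $|s|\le1$, $|y|=1$, $0\le z\le20$.

This condition is stable under small perturbations of $\zeta$, $K$ and the connection. The proof of the next result occupies §§4.2–4.3.

**Proposition 2.** *There is $\varepsilon_0>0$ with the following property. Suppose $H(a,b,c)$ holds at $\zeta$, and either $L^2/a\le\varepsilon_0$, or $\zeta$ is exceptional and $L\le\varepsilon_0$. Then $N$ is smooth near $\zeta$. It is foliated there by curves along which the supporting plane is parallel, and whose velocities in $M$ lie in that plane but not in $\ker\ell$.*

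### 4.2. The partial Legendre transform

Put $Z=z+s^2y/6$ and

$$f(s,q)=\min\{Z-qy:(s,y,z)\in K\}.$$

Since $0\in K\subset\{z\ge0\}$,

$$f(0,q)\le0,\qquad f(s,s^2/6)\ge0.\tag{3}$$

If $\tilde f$ is the same transform in rescaled coordinates, then

$$f(s,q)=a^2b\,\tilde f(s/a,q/a^2)+c\,(s^3/6-qs).\tag{4}$$

Call $h$ *caloric* if $h_{ss}+h_q=0$. The last term in (4) is caloric.

**Lemma 3.** *Suppose $H(a,b,c)$ holds, and the right sides of (2) are at most $\varepsilon|x'|^2$ on a large fixed ball, with $\varepsilon>0$ small. Then there is a caloric $h$ with $|h|\le12$ and $|\tilde f-h|\le C\varepsilon$ on $\{|s|<\frac34,\ |q|<1\}$.*

*Proof.* Work in the rescaled coordinates, and let $D=\{|s|,|y|\le1,\ 0\le z\le20\}$. Along geodesics in $D$,

$$Z''=ys'^2+O(\varepsilon|x'|^2).$$

The function $\rho=s^2+y^2+z^2/40$ and the functions $\psi_\pm=\rho-z\pm3s$ have second derivative at least $|x'|^2/40$.

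For $\varepsilon=0$, the time-one map from initial velocities to endpoints is a diffeomorphism of $\mathbb R^3$. By Brouwer's theorem, for small $\varepsilon$ any two points of $D$ are joined in unit time by a geodesic of bounded speed. It lies in $K$ if its ends do.

1. We have $\psi_\pm(0)=0$ and $\psi_\pm\le2-z/2\pm3s$ on $D$. By (F) and $H$, the maximum of $\psi_\pm$ on $K\cap D$ is attained where $|s|=1$ or $z=20$. So it is attained where $s=\pm1$ and $z\le10$. As $K$ is star-shaped, every slice $s=\text{const}$ of $K\cap D$ contains a point with $z\le10$. For the same reason, $z>20|y|$ on $K\cap\{|s|\le1\le|y|\}$.

So for $|s|,|q|\le1$ the minimum defining $\tilde f$ is attained in $D$. With $\Lambda$ a large constant, let $f^\pm(s,q)$ be the minimum of

$$F_q^\pm=Z-qy\pm\Lambda\varepsilon\rho$$

over the slice of $K\cap D$. Then $f^-\le\tilde f\le f^+\le f^-+24\Lambda\varepsilon$. All minimizers have $|y|<1$ and $z\le13$.

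For $|s|\le\frac78$, move from a minimizer along the geodesics towards the points just found on $s=\pm1$. This gives $f^\pm(s+t,q)\le f^\pm(s,q)+C|t|$ for small $|t|$. Since $f^\pm$ are lower semicontinuous, they are Lipschitz for $|s|\le\frac78$, with a constant independent of $\Lambda$ when $\Lambda\varepsilon$ is small.

2. Let a smooth $\varphi$ touch $f^-$ from below at $(s_0,q_0)$, with $|s_0|<\frac34$ and $|q_0|<1$. Let $(s_0,y_0,z_0)$ be a minimizer. Then $\varphi_q=-y_0$ and $|\varphi_s|\le C$. The function $\varphi(s,q_0)-F^-_{q_0}$ has a local maximum on $K$ at the minimizer. Its second derivative along geodesics there is at least

$$(\varphi_{ss}-y_0)s'^2+(\Lambda/40-C)\varepsilon|x'|^2.$$

By (F), $\varphi_{ss}+\varphi_q\le0$.

3. Let $\varphi$ touch $f^+$ from above at such a point $(s_0,q_0)$. Join minimizers for $(s_0\pm t,q_0)$ by a geodesic $\gamma:[-1,1]\to K$. Its speed is everywhere comparable to its maximum $V$. We have

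$$s'=t+O(\varepsilon V^2),\qquad s(0)=s_0+O(\varepsilon V^2),\qquad z\le13+O(t+\varepsilon).$$

By $H$, the geodesic stays in $D$. Take the second difference of $F^+_{q_0}-\varphi_s(s_0,q_0)s$ along $\gamma$, using the Lipschitz bound for $f^+$ at the midpoint. For large $\Lambda$ this gives

$$\varphi_{ss}t^2+o(t^2)\ge t^2\int_{-1}^1(1-|r|)\,y(r)\,dr+\varepsilon V^2 .$$

The case $t=0$ shows that the minimizer for $(s_0,q_0)$ is unique, so $\varphi_q=-y_0$. As $t\to0$ we have $V=O(t)$, so $\gamma$ shrinks to that minimizer. Hence $\varphi_{ss}+\varphi_q\ge0$.

4. Thus $f^+$ is a viscosity subsolution and $f^-$ a viscosity supersolution of the heat equation with time $-q$. Let $h$ be caloric and equal to $f^+$ on the sides $|s|=\frac34$ and $q=1$. Comparison gives $f^+\le h\le f^-+24\Lambda\varepsilon$. $\square$

### 4.3. Proof of Proposition 2

The first step follows Caffarelli's perturbation method [6].

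1. *Iteration.* As $\varepsilon\to0$, any limit of the functions $h$ in Lemma 3 satisfies (3). Its Taylor expansion is therefore $c'(s^3/6-qs)+O(s^4+q^2)$, with universal bounds. So for any $\theta>0$ and all sufficiently small $\varepsilon$, there is $|c'|\le C$ with

$$\tilde f\ge c'(s^3/6-qs)-C(s^4+q^2)-\theta^4\qquad\text{for }|s|,|q|\le\tfrac12 .$$

At a point of $K$ with $|s|\le\theta$ and $y=c's\pm\theta^{3/2}$, take $q=s^2/6\pm30\theta^2$. This gives

$$z\ge30\theta^{7/2}-C\theta^4>20\theta^{7/2}$$

for a fixed small $\theta$. Hence $H(\theta a,\theta^{3/2}b,c+c'b/a)$ holds.

After $k$ such steps the parameters $c_k$ remain bounded and $L_k\le C\theta^kL$. The error in (2) is then at most $C\theta^k\varepsilon_0$, so the iteration continues indefinitely. Since $L_k^2/a_k\to0$, the exceptional case reduces to the other one. That case is open, so the following estimates hold uniformly at all points of $N$ near $\zeta$.

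By (4) and Lemma 3, for each small $r$ the function $f$ is within $Cr^{9/2}$ of a caloric function on $\{|s|\le r,\ |q|\le r^2\}$. Apply interior estimates to the differences of these functions at consecutive dyadic scales. It follows that $f$ equals a caloric polynomial of parabolic degree at most four, up to $O((|s|+|q|^{1/2})^{9/2})$. By (3), there are bounded constants $c,d$ with

$$f(s,q)=-cqs+dq^2+O\big((|s|+|q|)^{9/4}\big).\tag{5}$$

Also, the minimizers for $|s|,|q|\le2r$ lie within $Cr^{3/4}$ of the origin.

2. *$N$ is $C^{1,\alpha}$.* Use coordinates $(s,y,Z,p,q)$, where the plane is $dZ=p\,ds+q\,dy$. Take a point of $N$ at distance $r$ from $\zeta$. The Christoffel symbols vanish at the origin, so $\exp_x^{-1}x'=x'-x+O((|x|+|x'|)^3)$. The supporting property, applied to the minimizers, and the definition of $f$ give

$$f(s',q)\ge Z-qy+p(s'-s)-Cr^{9/4},\qquad f(s,q')\le Z-q'y$$

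for $|s'|,|q'|\le2r$. In particular $f(s,q)=Z-qy+O(r^{9/4})$. Take $s'=s\pm r^{9/8}$ and $q'=q\pm r^{9/8}$, and use (5):

$$p=-cq+O(r^{9/8}),\qquad y=cs-2dq+O(r^{9/8}),\qquad Z=O(r^2).\tag{6}$$

The same holds at nearby points, in their own coordinates. So $(s,q)$ is bi-Lipschitz on $N$ near $\zeta$, and its image is open by invariance of domain. By (6), $N$ is a $C^{1,\alpha}$ graph, with $\alpha=\frac18$.

3. *Characteristic coordinates.* Curves along which the plane is parallel and contains the velocity are the integral curves of the forms

$$\omega_0=dZ-p\,ds-q\,dy,$$
$$\omega_1=dp-A_{11}ds-A_{12}dy,\qquad\omega_2=dq-A_{12}ds-A_{22}dy .$$

Here $A$ is the restriction of $-\omega_0\circ\Gamma$ to the plane, a smooth symmetric matrix vanishing at $\zeta$. Let $V_1,V_2$ be the fields in the common kernel dual to $ds,dy$. Put $\ell_i=V_2A_{i1}-V_1A_{i2}$. At $\zeta$ we have $\ell_1=1$ and $\ell_2=0$.

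By (6), $\omega_0$ vanishes on $N$, and $TN$ meets the span of $V_1,V_2$ in a line on which $ds\neq0$. Let $Q$ solve $V_2Q=0$, with $Q=q$ on $y=0$. Then $(s,Q)$ are coordinates on $N$, in which the line field is $dQ/ds=V_1Q$. The right side is $C^{1,\alpha}$. Its flow gives a $C^{1,\alpha}$ parametrization $\zeta(s,\tau)$ of $N$ with

$$\zeta_s=V_1+y_sV_2,\qquad\omega_2=m\,d\tau,\quad m>0 .$$

Since $d\omega_0=ds\wedge\omega_1+dy\wedge\omega_2$ vanishes on $N$, we have $\omega_1=-my_s\,d\tau$. Thus

$$\zeta_\tau=y_\tau V_2+m(\partial_q-y_s\partial_p).$$

Pullback by a $C^1$ map commutes with $d$ in the sense of distributions. Applied to $\omega_2$ and $\omega_1$, this gives

$$m_s=\ell_2y_\tau+mB_1,\qquad-(my_s)_s=\ell_1y_\tau+mB_2 .$$

Here and below the $B_i$ are smooth functions of $(\zeta,y_s)$. The right sides are $C^\alpha$, so $m_s,y_{ss}\in C^\alpha$. Put $\lambda=\ell_1+\ell_2y_s$, which is close to $1$, and $\mu=m\lambda$. The two equations become

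$$y_\tau=-\frac{\mu}{\lambda^2}\,(y_{ss}+B_3),\qquad\mu_s=\mu B_4.\tag{7}$$

In the second one, the terms containing $y_\tau$ and $y_{ss}$ have cancelled. After a $C^{1,\alpha}$ change of $\tau$ we may assume $\mu(0,\tau)=1$, so that $\mu=\exp\int_0^sB_4$.

4. *Smoothness.* Let $\mathcal H^k$ be the local parabolic Hölder space of order $k+\alpha$, with $\tau$ counted twice. We have $y\in\mathcal H^2$ and $\zeta\in\mathcal H^1$.

Suppose $y\in\mathcal H^k$ and $\zeta\in\mathcal H^{k-1}$. Then $\mu,\zeta_s\in\mathcal H^{k-1}$ and $\zeta_\tau\in\mathcal H^{k-2}$, so $\zeta\in\mathcal H^k$. The first equation of (7) is uniformly parabolic in the time $-\tau$, with coefficients in $\mathcal H^{k-1}$. Interior Schauder theory [15] gives $y\in\mathcal H^{k+1}$. By induction, $N$ is smooth. The curves $\tau=\text{const}$ form the required foliation. $\square$

### 4.4. Consequences

Suppose $K$ lies above a graph through the origin, tangent to $\Pi$, which has a second order expansion whose quadratic part is positive on $\ker\ell$. Then for some $\delta>0$ we have $z\ge\delta y^2$ on $K\cap\{|s|\le\delta|y|\}$ near $0$. So

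$$H(a,a/\delta,0)\ \text{ holds for all small $a$, and }L^2/a\to0.\tag{8}$$

*Proof of Theorem 1(b).* Apply (8), Proposition 2, and the remark preceding Lemma 1. $\square$

*Proof of Theorem 3(b).* By part (a), $u$ is $C^{1,1}$ near $x$. If $\nabla u(x)=0$, then $x$ is a minimum point. By Lemma 1 there is another one nearby, so $x$ lies on a ruling. Hence $\nabla u(x)\neq0$.

In $\Sigma\times\mathbb R$, the vector $\xi$ is then nonzero and lies over the direction of $\nabla u(x)$. Along its geodesic, the horizontal unit normal is a parallel eigenvector of $R(\cdot,\gamma')\gamma'$. So $\zeta$ is exceptional.

Fix a small $b$. The points $(0,\pm b,0)$ are not in $K$, since otherwise $x$ would lie on a ruling. So $H(a,b,0)$ holds for small $a$, and Proposition 2 applies. $\square$

## 5. The singular set

Let $F$ be the relatively closed set of points of $\partial K\setminus S$ near which $\partial K$ is not smooth. Using a local orientation, define on the unit sphere bundle

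$$\mathcal G=(\nabla_\xi\operatorname{Ric})(\nu,\nu\times\xi).$$

This measures how fast $\ker\ell$ turns away from the geodesic tangent to it.

**Proposition 3.** *For every metric, $\mathcal G=0$ almost everywhere on $F$.*

*Proof.* Suppose not. By Theorem 1(b), there is a set $F'\subset F$ of positive area on which $\partial K$ is twice differentiable, $\mathcal G\ne0$, and $\mathrm{II}(\xi,\cdot)=0$. The hypothesis of Proposition 2 fails at every point of $F'$.

1. *A density point.* By [10, 3.1.16], we may assume that on $F'$ the field $\xi$, read in a graph chart, agrees with a $C^1$ vector field. Straighten this field. Choose $x_0\in F'$ to be a density point for rectangles of length $r$ along the field and width $r^2$. Such rectangles are comparable to the balls of a doubling metric, so almost every point will do.

Take adapted coordinates at $x_0$, with $e_3$ normal to $\partial K$. The flow line through $x_0$ stays within $O(r^2)$ of the $y$-axis over a length $O(r)$. So for every $R$, the density of $F'$ in $\{|s|\le Rr^2,\ |y|\le Rr\}$ tends to $1$ as $r\to0$.

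Let $r=r_k\to0$, and let $x_k\in F'$ satisfy $(s/r^2,y/r)\to(s_0,y_0)$. Since $\mathrm{II}(\xi,\cdot)=0$ at $x_0$, the tangent plane at $x_k$ has slope $o(r)$. So $\ker\ell$ at $x_k$ has the horizontal direction $\partial_y+(\kappa y_0+o(1))r\,\partial_s$, where $\kappa\ne0$ is proportional to $\mathcal G(x_0)$.

Choose adapted frames at $x_k$ converging to the one at $x_0$, and rescale with $(a,b,c)=(r^2,r,0)$. The rescaled horizontal coordinates at $x_k$ are carried to those at $x_0$ by

$$(s,y)\mapsto(s_0+s+\kappa y_0y,\ y_0+y)+o(1).\tag{9}$$

In particular, $F'$ also has density tending to $1$ in the boxes at $x_k$.

2. *The limit.* Give $s,y,z$ the weights $2,1,5$. By Lemma 2, no Taylor coefficient of the rescaled connections carries a negative power of $r$. So they converge smoothly, to a connection with geodesics

$$s''=y''=0,\qquad z''=A(s,y)\big((s',y'),(s',y')\big).$$

The variables $z,z'$ are absent from the right side because their weight is too large. The curvature of the limit gives $\ell=ds-\kappa y\,dy$ on every nonvertical plane.

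Along a subsequence, the rescaled sets converge to a closed set $K_\infty\subset\{z\ge0\}$ containing $0$. It is convex for the limit connection and invariant under upward translation. It satisfies (F), because strict local maxima persist under approximation. Its projection to the $(s,y)$-plane is convex.

3. *The projection has no interior.* Otherwise, over an open set, $K_\infty$ is the epigraph of a semiconvex function $w$, and $T=D^2w-A$ is a nonnegative matrix of measures. Put $\xi=\kappa y\,\partial_s+\partial_y$.

(i) Some smooth $\varphi$ touches $w$ from below with $(D^2\varphi-A)(\xi,\xi)>0$. If not, $T(\xi,\xi)\le0$ in the viscosity sense. In the coordinates $(y,\,s-\kappa y^2/2)$, the operator $w\mapsto D^2w(\xi,\xi)$ is a heat operator, so the inequality also holds in distributions. Hence $T\xi=0$.

The rows $T_i=T_{i1}ds+T_{i2}dy$ then satisfy

$$T_1=T_{11}\,\ell,\qquad T_2=-\kappa yT_1,\qquad dT_1=ds\wedge dy,\qquad dT_2=-\kappa y\,ds\wedge dy .$$

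The last three relations give $dy\wedge T_1=0$. So $T_1=0$, which contradicts the third relation.

(ii) By (8), Proposition 2 applies to $K_\infty$ at the touching point, with the tangent plane of $\varphi$. We claim that the projection of $N$ to the $(s,y)$-plane has rank two at points arbitrarily near this one. If not, $y_\tau\equiv0$ in the notation of §4.3, and all nearby leaves project to one curve. Its velocity lies in two distinct parallel plane fields. So it is a geodesic, and $\ell$ does not vanish on its direction.

Take affine coordinates $(\sigma,t)$ in which this geodesic lies over $t=0$. Subtract a smooth function from $w$, and its Hessian from $A$, so that $w(\sigma,0)=0$ and one of the parallel plane fields is horizontal. Then on $t=0$,

$$A_{\sigma\sigma}=A_{\sigma t}=0,\qquad P:=\partial_tA_{\sigma\sigma}\ne0.$$

As $\delta\downarrow0$, the functions $w(\sigma,\delta t)/\delta$ converge to a function $w_0$ equal to $q_\pm(\sigma)t$ for $\pm t>0$. It satisfies $D^2w_0\ge\operatorname{diag}(Pt,0)$. Off the axis $\partial_t^2w_0=0$, which forces $\partial_\sigma\partial_tw_0=0$. So $q_\pm$ are constant, and $Pt\le0$ for both signs of $t$. This is impossible.

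(iii) So there is a point near which $w$ is smooth and at which the hypothesis of Proposition 2 holds. Supporting half-spaces of the rescaled sets accumulate only at supporting half-spaces of $K_\infty$. Consequently their boundaries converge uniformly near this point. For large $k$, the hypothesis then holds at all their boundary points in a fixed neighborhood of it. By Step 1 that neighborhood meets $F'$, a contradiction.

4. *$K_\infty$ lies in $\{s=0\}$ and contains the $y$-axis.* By Step 3 its projection lies in a line through $0$. If this line were $y=cs$, then $H(a,(|c|+1)a,0)$ would hold at $0$ for small $a$. Proposition 2 would then apply at $x_k$ for large $k$. So $K_\infty\subset\{s=0\}$, and in this plane geodesics are straight lines.

If $K_\infty$ did not contain the $y$-axis, it would contain no line. Some linear function would then tend to $-\infty$ on it. Adding a small multiple of $y^2+z^2$ and a large multiple of $s^2$ would contradict (F).

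5. *Two crossing segments.* Apply Step 4 to the constant sequence $x_0$, and to a sequence $x_k$ with $(s_0,y_0)=(0,1)$. We obtain geodesics $\gamma_k,\tilde\gamma_k\subset K$ which converge, in their respective rescaled coordinates, to $\{s=z=0,\ |y|\le2\}$.

Now use the coordinates at $x_0$ only. By (9), the two projections converge to segments of the lines $s=0$ and $s=\kappa(y-1)$, which cross at $(0,1)$. The convergence is $C^1$, since before rescaling the coordinate accelerations are $O(r^3)$. So there are points $P_k\in\gamma_k$ and $\tilde P_k\in\tilde\gamma_k$ on the same vertical line. Before rescaling, each is within $o(r^5)$ of the Lipschitz graph $\partial K$. Hence after rescaling both tend to $(0,1,0)$.

If the vertical velocity of $\tilde\gamma_k$ at $\tilde P_k$ stays bounded, a limit geodesic in $K_\infty$ leaves $\{s=0\}$. If it does not, then after reparametrization a limit geodesic is vertical and leaves $\{z\ge0\}$. Both are impossible. $\square$

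*Proof of Theorem 2.* We use one family of variations. In coordinates orthonormal at a point, add $2t\,x_1^{j+2}dx_2dx_3$ to the metric. To leading order at the point, this changes $\operatorname{Ric}_{23}$ by a nonzero multiple of $t\,x_1^j$ and leaves the other components fixed.

(a) Suppose $\operatorname{Ric}(e_2,e_3)\equiv0$ along a geodesic with parallel orthonormal frame $e_1=\gamma',e_2,e_3$. Then $(\nabla^j_{e_1}\operatorname{Ric})(e_2,e_3)=0$ for $0\le j\le6$. By the variations above, these are seven independent conditions, while the frame bundle has dimension six. By Thom transversality, a generic metric has no such geodesic, as in [16].

The key lemma of [16, 2.1] states that the tangent cones of $K$ are parallel along any open geodesic in $K$, and that their maximal linear subspaces are invariant under $R(\cdot,\gamma')\gamma'$. So for our metrics these cones are not half-spaces, and every non-extreme point of $\partial K$ lies on an edge. Theorem 1(a) applies at the remaining points of $\partial K\setminus S$.

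Suppose an edge ends at $x\notin S$. Two parallel fields of supporting planes along it give two distinct supporting planes at $x$. By Theorem 1(a), $x$ is interior to a geodesic in $K$. That geodesic is tangent to both planes, so it continues the edge.

(b) If an almost everywhere approximately differentiable function vanishes on a set, then so does its approximate differential, almost everywhere on that set. We apply this fact repeatedly.

(i) Consider $F\cap\{\xi\ne0\}$. There $\mathrm{II}(\xi,\cdot)=0$ almost everywhere, so the horizontal lift $Y$ of $\xi$ to the sphere bundle is tangent to $N$. By Proposition 3, $Y^j\mathcal G=0$ almost everywhere on this set, for all $j$. Now

$$Y^j\mathcal G=(\nabla^{j+1}_\xi\operatorname{Ric})(\nu,\nu\times\xi)+\text{terms with fewer derivatives of the metric}.$$

So $j=0,1,2,3$ give four independent conditions on $\nu$ and the 6-jet of the metric. Eliminating $\nu$ leaves a set of jets of codimension at least two.

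(ii) On $F\cap\{\xi=0\}$, the normal is a Ricci eigenvector. A repeated eigenvalue is a condition of codimension two on the 2-jet. Elsewhere, take a smooth local orthonormal eigenframe $e_1,e_2,e_3$, and consider the set where $\nu=e_3$. Symmetry of $\mathrm{II}$ gives $\chi:=\langle[e_1,e_2],e_3\rangle=0$ almost everywhere on this set, and then $e_1\chi=0$ as well. The variations with $j=1,2$ change $\chi$, to leading order, by nonzero multiples of $t$ and $t\,x_1$. So these two conditions are independent.

Thus at almost every point of $F$, the 6-jet of the metric lies in a fixed semialgebraic set of codimension at least two. By Thom transversality, for a generic metric such points form a countable union of curves and points. This union does not depend on $S$ and has zero area. Hence $F$ has zero area. $\square$
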